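\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MSPE}{\mathit{MSPE}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\Large\bf Limits of prediction consistency for high-dimensional
regression-time series models with ergodic covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: For independent data with bounded covariates, an $l_1$ bound
on the coefficients makes the lasso prediction consistent. Haselimashhadi and
Vinciotti stated the same conclusion for a regression-time series model whose
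covariates are only stationary and ergodic. We determine how much of it can be
achieved. We consider an infinite list of such covariates with bounded second
moments, fixed lag orders, Gaussian innovations, and the squared prediction error
on an independent copy of the process. We prove that no rule is consistent for
all these processes and all coefficients in the $l_1$ ball. Indeed, a rule that
is always consistent when only one coefficient is non-zero must, for some fixed
process and along a subsequence, do asymptotically at least twice as badly as
predicting zero. Among rules that use finitely many covariates at each sample
size, a Borel set of coefficients admits a consistent rule if and only if it lies
in a $\sigma$-compact subset of $l_1$, and a weighted lasso then succeeds. For
uniformly bounded covariates the same characterisation holds for linear rules,
whereas a non-linear rule is consistent on all of $l_1$.

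\medskip
\noindent Keywords: ergodic time series, high dimensional models, lasso, lower bounds

\section{Introduction}

This paper is about what can be guaranteed for prediction in a high-dimensional
regression when the covariates are known only to be stationary and ergodic. For
independent observations, \cite{greenshtein,chatterjee} showed that the lasso
\cite{tibshirani} predicts consistently under little more than a bound on the
$l_1$ norm of the coefficients. Guarantees for time series usually quantify the
dependence. For example, \cite{basu} work with stable Gaussian processes,
\cite{wong} with mixing processes and \cite{adamek} with near-epoch dependence,
while \cite{hill} proves high-dimensional laws of large numbers under
$\tau$-mixing and physical dependence. In contrast, Haselimashhadi and Vinciotti
\cite{hv} studied the REGARMA model
\begin{equation}\label{model}
y_t=x_t'\beta+\sum_{j=1}^p\phi_jy_{t-j}+\epsilon_t,\qquad
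\epsilon_t=\sum_{i=1}^q\theta_i\epsilon_{t-i}+e_t,
\end{equation}
with no condition on the dependence of the covariates beyond ergodicity. For $n$
observations, $r$ covariates and bounded regressors, they stated two bounds of
order $\sqrt{\log r/n}$. Their Theorem~5 concerns the fitted values and is not
our subject. Their Remark~2 concerns the population mean squared prediction
error. Its proof uses their Lemma~1, where the exponent is quadratic in the
number of summands, and such a bound gives no concentration for averages.

The ergodic theorem has no rate, so one should expect the rate in that remark to
be lost. The harder question is whether consistency survives for each fixed
process, perhaps with a better estimator or with covariates added more slowly.

The literature on ergodic regression points in both directions. Building on
\cite{adamsnobel}, Nobel \cite{nobel} proved that no regression estimator is
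consistent for every bounded bivariate ergodic process. There, the regression
function and the dependence of the errors are both unrestricted. Hanneke
\cite{hanneke} proved a related impossibility for arbitrary measurable functions
and possibly non-stationary covariates. On the positive side, consistent
estimators exist under a known Lipschitz bound \cite{ygkm} or known variation
bounds \cite{mkn}. Closest to our setting, Nobel and Adams \cite{nobeladams}
showed that smoothness is not needed if the errors are independent of the
covariates and have known mixing rates, provided that the law of the covariates
is comparable to a known reference law. Model (\ref{model}) is linear and its
errors are well behaved, but it has no reference law, so none of these results
decides the question.

We show that the answer is negative for the $l_1$ ball, even with independent
Gaussian errors and even for a rule that observes infinitely many covariates. We
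then identify the assumption that is needed. For rules that use finitely many
covariates at each sample size, a Borel set $B\subset l_1$ of coefficient vectors
admits a consistent rule exactly when there are weights $w_j\uparrow\infty$ with
\begin{equation}\label{weights}
\sum_{j\ge1}w_j|\beta_j|<\infty\qquad\text{for every }\beta\in B.
\end{equation}
In particular, exact sparsity is sufficient, whereas no rate of decay of the
sorted coefficients is. Compactness-type assumptions are familiar as sufficient
conditions \cite{ygkm,mkn}. To our knowledge their necessity is new, as is the
separation that we find between linear and non-linear rules for bounded
covariates.

Section~\ref{sec:model} sets out the prediction problem and a weighted $l_1$
estimator. Section~\ref{sec:theory} states the lower bound, the characterisation
and two ways of escaping the lower bound. Section~\ref{sec:alg} describes the
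rules behind the last two results, and Section~\ref{sec:conc} concludes. The
theorems are proved in the Appendix.

\section{$L_1$ penalised prediction in REGARMA}\label{sec:model}

To let the dimension grow while the process stays fixed, we take an infinite list
of covariates $x_t=(x_{t1},x_{t2},\ldots)'$ and a vector $\beta\in l_1$ in
(\ref{model}). The orders $p,q\ge0$ are fixed and known. We write $\mathbf 1_j$
for the $j$th unit vector and $b_{>r}$ for the part of a sequence $b$ beyond
coordinate $r$.

\subsection{Vector representation and prediction rules}

The lagged errors in (\ref{model}) are not observed, but they can be eliminated.
With $L$ the lag operator, put $\phi(L)=1-\sum_j\phi_jL^j$ and
$\theta(L)=1-\sum_i\theta_iL^i$. Then
$\theta(L)\phi(L)y_t=\theta(L)x_t'\beta+e_t$, that is
\[
y_t=H_t'\Theta^\circ+e_t,\qquad
H_t=(x_t',\ldots,x_{t-q}',y_{t-1},\ldots,y_{t-p-q})',
\]
for a vector $\Theta^\circ\in l_1$ whose covariate blocks are
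$\beta,-\theta_1\beta,\ldots,-\theta_q\beta$. The sample is
$(H_t,y_t)_{t=1}^n$. We use $\langle a,b\rangle_n=n^{-1}\sum_{t=1}^na_tb_t$ and
$\|a\|_n^2=\langle a,a\rangle_n$.

A \emph{rule} is a sequence of functions $\hat f_n(H)$, jointly measurable in the
sample and in $H$. It is \emph{linear} if $\hat f_n(H)=H'\hat\Theta_n$ for an
estimate $\hat\Theta_n\in l_1$. It is \emph{finite-dimensional} if there are
deterministic integers $r_n$, of arbitrary growth, such that $\hat f_n$ uses only
the responses and the first $r_n$ covariates, both in the sample and in $H$. The
two-step REGARMA and adaptive REGARMA fits of \cite{hv}, applied to the first
$r_n$ covariates, are linear and finite-dimensional.

As in \cite{chatterjee} and the proof of Remark~2 in \cite{hv}, the error is
measured under the population law:
\[
\MSPE_n=\E\big[(\hat f_n(H^*)-H^{*\prime}\Theta^\circ)^2\,\big|\,\text{sample}\big],
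\]
where a star denotes the value at time $0$ in an independent copy of the process.

\subsection{A weighted estimator}

Let $1\le w_1\le w_2\le\cdots$ tend to infinity. Give coordinate $l$ of $H_t$ the
weight $\bar w_l=w_j$ if it is covariate $j$ or one of its lags, and $\bar w_l=1$
if it is a lagged response. With $\hat s_l=\|H_{\cdot l}\|_n$, the \emph{weighted
estimator} $\hat\Theta_n$ is any measurable minimiser of
\begin{equation}\label{wlasso}
\|y-H'\Theta\|_n^2+2\lambda_n\Omega(\Theta),\qquad
\Omega(\Theta)=\sum_l\bar w_l(1+\hat s_l)|\Theta_l|,
\end{equation}
among vectors that involve only the lagged responses and the first $r_n$
covariates. Unlike the weights of the adaptive lasso \cite{zou}, the $w_j$ are
fixed before the data are seen.

\section{Theoretical properties of prediction rules under ergodicity}\label{sec:theory}

\subsection{Assumptions}

We work throughout under the following conditions.
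\begin{enumerate}[label=(\alph*)]
\item The $e_t$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$.
\item The roots of $\phi(\cdot)$ and $\theta(\cdot)$ lie outside the unit circle,
and $y_t,\epsilon_t$ are the stationary solutions of (\ref{model}).
\item The process $(x_t)_{t\in\mathbb Z}$ is stationary, ergodic and independent
of $(e_t)$, with $\E x_{tj}^2\le1$ for all $j$.
\end{enumerate}
We call a process satisfying (c) a \emph{design}, and a \emph{bounded design} if
also $|x_{tj}|\le1$. The series $x_t'\beta$ converges almost surely and in $L^2$,
so $\E y_t^2<\infty$. Since $(e_t)$ is i.i.d.\ and independent of $(x_t)$, the
process $(H_t,e_t)$ is ergodic.

A rule is \emph{consistent on $B$ for all designs} if $\MSPE_n\to0$ in probability
for every $\beta\in B$, every $\phi,\theta,\sigma$ allowed by (a)--(b), and every
design. Consistency for all bounded designs is defined in the same way. No rate
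or uniformity is required.

\subsection{Lower bounds on the $l_1$ ball}

A short example shows that the ordinary lasso can fail even with two non-zero
coefficients and orthonormal covariates.

\begin{remark}\label{rem:lasso}
Let $p=q=0$ and let $r_n\to\infty$, however slowly. Take $x_{t1},x_{t2}$ to be
i.i.d.\ random signs, and put $x_{tj}=z_{tj}(x_{t1}+x_{t2})/\sqrt2$ for $j\ge3$.
Here the $z_{\cdot j}$ are independent stationary Markov chains on $\{-1,1\}$
that change sign with probability $\pi_j\in(0,1/2)$, chosen so that
$n\pi_{r_n}\to0$. This design is bounded by $\sqrt2$ and has identity covariance.
Let $\beta=\mathbf 1_1+\mathbf 1_2$. With probability tending to one,
$z_{\cdot r_n}$ is constant in the sample. If then
$\tau=\min(\hat\beta_1,\hat\beta_2)>0$, we can subtract $\tau$ from both
coefficients and add $\pm\sqrt2\tau$ to $\hat\beta_{r_n}$. This preserves the fit
and lowers the $l_1$ norm. Hence every lasso solution, for any data-dependent
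positive penalty, has $\tau\le0$ and $\MSPE_n=\|\hat\beta-\beta\|_2^2\ge1$. The
same is true of the solutions of the constrained problem with smallest $l_1$
norm. Thus Remark~2 of \cite{hv} does not hold as stated.
\end{remark}

The weighted estimator repairs this example, as we shall see. The first theorem
shows that any repair of the sparse case forces a failure elsewhere in the ball.
Let $B_0=\{\pm\frac12\mathbf 1_j:j\ge1\}$.

\begin{theorem}\label{thm:ball}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that a rule, not necessarily finite-dimensional, is consistent on
$B_0$ for all designs. Then there are a design, a vector $\beta$ whose non-zero
entries are $\frac12,\frac14,\frac18,\ldots$ in some order, and sample sizes
$n_k\to\infty$ such that the following holds with $\phi=0$, $\theta=0$ and
$\sigma=1$. The rule that predicts zero has error $\frac14$, while
\[
\Pr\big(\MSPE_{n_k}\ge\tfrac12-\eta\big)\to1\qquad\text{for every }\eta>0.
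\]
\item If a linear rule is consistent on $B_0$ for all bounded designs, then the
same conclusion holds with a bounded design.
\end{enumerate}
In both cases, every finite group of covariates in the design is a function of an
irreducible aperiodic Markov chain with finitely many states.
\end{theorem}

See the Appendix for the proof. Since $B_0$ and $\beta$ lie in the unit ball of
$l_1$, no rule is consistent on that ball for all designs, and no linear rule is
consistent on it for all bounded designs.

The construction approximates the signal by a sequence of increasingly accurate
proxies. After each proxy comes a decoy, which reproduces the signal up to a sign
that stays fixed for a very long time but is uncorrelated with it in the
population. A rule that is consistent on $B_0$ must eventually prefer the decoy
to the proxy, and so it is misled infinitely often.

\subsection{The coefficient sets that admit a consistent rule}

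We first show that condition (\ref{weights}) is sufficient, over the whole range
$\log r_n=o(n)$ considered in \cite{hv}.

\begin{theorem}\label{thm:weighted}
Assume (a)--(c) and $\sum_jw_j|\beta_j|<\infty$. Let $r_n\to\infty$ and
\[
\lambda_n\to0,\qquad \lambda_nw_{r_n}^2\ge1,\qquad
\lambda_n\sqrt{n/\log r_n}\to\infty.
\]
Then the weighted estimator (\ref{wlasso}) satisfies $\MSPE_n\to0$ in probability.
\end{theorem}

When $\log r_n=o(n)$, one may take
$\lambda_n=\max\{w_{r_n}^{-2},(\log r_n/n)^{1/4}\}$. Our main result is that no
finite-dimensional rule can handle a Borel set beyond the reach of these
estimators.

\begin{theorem}\label{thm:char}
For a Borel set $B\subset l_1$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some finite-dimensional rule is consistent on $B$ for all designs.
\item Some finite-dimensional linear rule is consistent on $B$ for all bounded
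designs.
\item $B$ is contained in a countable union of compact subsets of $l_1$.
\item Condition (\ref{weights}) holds for some weights
$1\le w_1\le w_2\le\cdots$ tending to infinity.
\end{enumerate}
\end{theorem}

Both proofs are in the Appendix. The criterion takes a simple form for
assumptions that do not depend on how the covariates are numbered.

\begin{remark}
A Borel set $B$ that is invariant under permutations of the coordinates satisfies
(i)--(iv) if and only if each of its elements has finite support. Indeed, any
weights work for such vectors. Conversely, let $\beta\in B$ have infinite support
and let $w_j\to\infty$. Choose infinitely many non-zero entries $\beta_i$, leaving
infinitely many aside, and move them to widely spaced positions $j$ with
$w_j\ge1/|\beta_i|$. This extends to a permutation, and the permuted vector
violates (\ref{weights}). So the number and positions of the non-zero
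coefficients may be unknown, but exact sparsity cannot be relaxed to
$\sum_j|\beta_j|^s\le1$ for any $0<s\le1$, or to any strictly positive summable
bound on the sorted absolute coefficients.
\end{remark}

\subsection{What remains possible on all of $l_1$}

The lower bounds ask for an error tending to zero and, for bounded designs, for a
linear rule. Neither requirement can be removed.

\begin{theorem}\label{thm:escape}
Assume (a)--(c).
\begin{enumerate}[label=(\roman*)]
\item For each $\eta>0$ there is a finite-dimensional linear rule such that
$\Pr(\MSPE_n>\eta)\to0$ for every $\beta\in l_1$, every $\phi,\theta,\sigma$ and
every design.
\item There is a finite-dimensional non-linear rule that is consistent on $l_1$
for all bounded designs.
\end{enumerate}
\end{theorem}

The rules are given in Section~\ref{sec:alg} and analysed in the Appendix. By
part (i), every fixed accuracy can be reached, although by Theorem~\ref{thm:ball}
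no way of letting $\eta$ decrease, even a data-driven one, gives consistency. By
part (ii), a correctly specified linear model with bounded covariates can be
predicted consistently, although no estimate of its coefficients always achieves
this.

\begin{remark}
Boundedness in part (ii) cannot be replaced by sub-Gaussian tails. In the proof
of Theorem~\ref{thm:ball}(i), each covariate is either a random sign or, for some
$k\ge2$, takes the values $0,\pm2^k$ and is non-zero with probability at most
$(s_{k-1}^2+s_k^2)/4$. The positive numbers $s_k$ can be as small as we like, so
all the designs in that proof can be made uniformly sub-Gaussian.
\end{remark}

\section{Algorithm}\label{sec:alg}

The estimator (\ref{wlasso}) is an ordinary lasso after rescaling the columns.
The two rules of Theorem~\ref{thm:escape} serve to prove existence and are not
intended to be efficient. They select the first acceptable candidate from a list,
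as in Gold's identification by enumeration \cite{gold}. The second also adapts
the truncation in the classical proof that Baire class one is closed under
uniform limits.

Let $f_1,f_2,\ldots$ list the functions $H\mapsto H'b$ with $b$ rational and
finitely supported, and put $R_n(f)=\|y-f(H)\|_n^2$.

\medskip\noindent\emph{Fixed accuracy.} Return the first $f_i$ with
$R_n(f_i)\le\min_{l\le n}R_n(f_l)+\eta/2$.

\medskip\noindent\emph{Nested clipping.} Put
$M(H_t)=1+\sum_{j=1}^{p+q}|y_{t-j}|$. For given $H$, let $C_{ik}$ be the
projection of the real line onto the interval
\[
I_{ik}(H)=[f_i(H)-2^{-k}M(H),\ f_i(H)+2^{-k}M(H)].
\]
Accept the pair $(i,k)$ if
\[
R_n(C_{ik}f_l)\le R_n(f_l)+n^{-1/2}\qquad\text{for all }l\le n.
\]
For $k\le n$, let $\hat\imath_k$ be the smallest $i\le n$ for which $(i,k)$ is
accepted, or $1$ if there is none. Return
\[
\hat f_n(H)=C_{\hat\imath_1,1}\circ C_{\hat\imath_2,2}\circ\cdots\circ
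C_{\hat\imath_n,n}(0).
\]
Both rules involve only $M$ and $f_1,\ldots,f_n$, so they are finite-dimensional.

\section{Conclusion}\label{sec:conc}

An $l_1$ bound and ergodicity do not suffice for population prediction
consistency in REGARMA, whichever estimator of the coefficients is used. For
finite-dimensional rules and Borel coefficient sets, the missing assumption is
exactly (\ref{weights}), and a weighted $l_1$ penalty makes full use of it. For
bounded covariates it can be dropped by using a non-linear rule. These results
concern the error on an independent copy of the process; we make no claim about
forecasting the next value of the observed path. We also leave open whether
Theorem~\ref{thm:char}, like Theorem~\ref{thm:ball}, extends to rules that read
infinitely many covariates at once.

\section{Appendix (Proofs of the theorems)}

\subsection*{The construction behind the lower bounds}

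We use the classical plan of defeating a rule at a sequence of sample sizes by
modifications of the process that are invisible at the earlier ones; see
\cite{gmy,adamsnobel,nobel}. The additional difficulty here is that the limiting
process must still be a linear model with coefficients in the prescribed set.

Take $\phi=0$, $\theta=0$ and $\sigma=1$. We use the following processes, which
are independent of each other and of $(e_t)$.
\begin{itemize}
\item $(\xi_t)$ is a sequence of i.i.d.\ uniform signs.
\item For $i\ge1$, $(z_{ti})_t$ is a stationary Markov chain on $\{-1,1\}$ that
changes sign with probability $\pi_i\in(0,1/2)$ at each step.
\item For $i\ge1$, $(\zeta_{ti})_t$ is i.i.d.\ with a parameter $s_i\in(0,1)$.
In \emph{Case A}, used for arbitrary rules, it equals $-1$ with probability
$s_i^2/4$ and $1$ otherwise. In \emph{Case L}, used for linear rules and bounded
designs, it equals $1$ or $1-s_i$ with equal probabilities.
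\end{itemize}
For a constant $c>0$, define the proxies, the decoys and the response by
\[
g_{ti}=\xi_t\zeta_{ti},\qquad h_{ti}=\xi_tz_{ti},\qquad y_t=c\,\xi_t+e_t.
\]
We drop $t$ when a single time is involved. For a finite linear combination $V$
of $\xi$, the $g_i$ and the $h_i$, let $\|V\|_*$ be the maximum, over the values
of the $z_i$, of the $L^2$ norm of $V$ in Case A and of its $L^\infty$ norm in
Case L. This does not depend on the $\pi_i$, and
\[
\|\xi\|_*=\|h_i\|_*=1,\qquad\|g_i\|_*\le1,\qquad\|g_i-\xi\|_*=s_i.
\]

An \emph{array} is a covariate process whose coordinates are of two kinds. An
\emph{active} coordinate is a fixed finite linear combination $V$ of the $g_i$
and $h_i$ with $\|V\|_*\le1$. An \emph{idle} coordinate is a centred,
finite-valued i.i.d.\ sequence, possibly zero, independent of everything else,
with second moment at most $1$ and, in Case L, bounded by $1$. A countable
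product of independent mixing processes is mixing, and hence ergodic. So every
array is a design, bounded in Case L, and this remains true if one of the chains
is replaced by a constant. Any finite group of its coordinates is a function of
an irreducible aperiodic finite Markov chain.

An array has \emph{level $k$} if it has finitely many active coordinates, these
involve only $G=(g_1,\ldots,g_k,h_1,\ldots,h_k)$, and $h_k$ is a linear
combination of them. For such an array and $\kappa=\pm1$, let $P^\kappa$ be the
law obtained by replacing $z_{\cdot k}$ with the constant $\kappa$. Under
$P^\kappa$ the regression function is $c\xi=\kappa ch_k$. For any array, define
the event
\[
E_{n,k}(\eta)=\{|\hat f_n(H^*)-cz_{1k}h_k^*|>\eta\}.
\]

\begin{lemma}\label{lem:force}
Consider an array of level $k$ and a rule, which is linear in Case L. Suppose
that $\MSPE_n\to0$ in probability under $P^\kappa$, and let $\eta>0$. Then, for
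every sufficiently large $n$, all sufficiently small $\pi_k$ give
\[
\Pr(E_{n,k}(\eta)\mid z_{1k}=\kappa)\le\eta.
\]
\end{lemma}

\begin{proof}
Let $Q^{\pm}$ be the laws of $H_0$ under $P^{\pm1}$. As $h_k$ is a linear function
of the covariates, $D_n=\hat f_n-\kappa ch_k$ is a function of the sample and of
$H$. By assumption its $L^2(Q^\kappa)$ norm tends to zero in
$P^\kappa$-probability. We claim that
\begin{equation}\label{both}
D_n\to0\quad\text{in probability under both }P^\kappa\otimes Q^+
\text{ and }P^\kappa\otimes Q^-.
\end{equation}
The vector $H_0$ consists of linear functions of
$W=(G_0,\ldots,G_{-q},y_{-1},\ldots,y_{-p-q})$ and of idle coordinates. The
latter are independent of $W$ and have the same law under $P^{+1}$ and $P^{-1}$.
Under $P^{\pm1}$ we have
\begin{equation}\label{G}
G_t=\xi_t(\zeta_{t1},\ldots,\zeta_{tk},z_{t1},\ldots,z_{t,k-1},\pm1).
\end{equation}

In Case A, (\ref{G}) shows that under either law $(G_0,\ldots,G_{-q})$ takes every
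value in $\{-1,1\}^{2k(q+1)}$ with positive probability. Given that value, the
lagged responses have an everywhere positive density. Hence $Q^+$ and $Q^-$ are
mutually absolutely continuous, and so are the two product measures in
(\ref{both}). Convergence in probability under one of them implies it under the
other.

In Case L, the matrix $\E WW'$ is non-singular under either law. To see this,
suppose that a linear combination of the entries of $W$ vanishes almost surely.
The coefficients of the responses are zero because of the independent errors
$e_t$. The vectors $G_t$ at different times are orthogonal because of the
independent signs $\xi_t$, and the entries of (\ref{G}) are linearly independent,
so the other coefficients are also zero. Since the idle coordinates are centred
and independent of $W$, the norms of $L^2(Q^+)$ and $L^2(Q^-)$ are equivalent on
linear functions of $H$. As $D_n$ is linear, (\ref{both}) follows.

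Now restore the chain $z_{\cdot k}$ and condition on $z_{1k}=\kappa$. Except with
probability at most $(n+2q)\pi_k$, the chain is constant at the times
$1-q,\ldots,n$ that enter the sample, and its independent copy is constant at the
times $-q,\ldots,0$ that enter $H^*$. Therefore
\[
\Pr(E_{n,k}(\eta)\mid z_{1k}=\kappa)\le
\tfrac12\sum_{\pm}(P^\kappa\otimes Q^\pm)(|D_n|>\eta)+(n+2q)\pi_k.
\]
The first term does not involve $\pi_k$ and tends to zero by (\ref{both}).
\end{proof}

Following a decoy is costly. Suppose that an array satisfies $x_t'\beta=c\xi_t$,
and let $\Delta$ be the conditional probability of $E_{n,k}(\eta)$ given all the
unstarred processes. The event $z_k^*=-z_{1k}$ has conditional probability $1/2$,
and on it $cz_{1k}h_k^*=-c\xi^*$. So, for $\eta<2c$,
\begin{equation}\label{cost}
\MSPE_n\ge(2c-\eta)^2\big(\tfrac12-\Delta\big).
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ball}]
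Use Case A for (i) and Case L for (ii). Let $c=1/2$ and fix any
$s_k\in(0,2^{-k-1}]$. Put $v_1=g_1$ and $v_k=2^{k-1}(g_k-g_{k-1})$ for $k\ge2$.
Each $v_k$ is centred and finite-valued, $\|v_k\|_*\le1$, and
\begin{equation}\label{telescope}
\sum_{k\ge1}2^{-k}v_k=\xi/2.
\end{equation}

Partition $\N$ into infinite sets $A_1,A_1',A_2,A_2',\ldots$ Start with all
coordinates idle, those in $A_k$ having the marginal law of $v_k$ and those in
$A_k'$ being uniform signs. Let $J_k$ and $J_k'$ be uniform on the first $N_k$
elements of $A_k$ and $A_k'$, independently of each other and of everything else.
\emph{Planting level $k$} means replacing coordinate $J_k$ by $v_k$ and coordinate
$J_k'$ by $h_k$, with the same positions in the starred copy. Let $x^{(k)}$ be the
array with levels $1,\ldots,k$ planted, and $x^{(\infty)}$ the array with all
levels planted.

Planting is hard to detect when $N_k$ is large. Consider $N$ columns of length
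$\nu$ whose entries are i.i.d.\ from a finite law with smallest atom $\mu$.
Replace a uniformly chosen column by a fixed vector $v$ from their support, which
has probability $\mu_v\ge\mu^\nu$. The likelihood ratio of the new law to the old
one is $(N\mu_v)^{-1}\#\{\text{columns equal to }v\}$. It has mean $1$ and variance
at most $1/(N\mu^\nu)$. So the total variation distance between the two laws is
at most
\begin{equation}\label{tv}
\tfrac12(N\mu^\nu)^{-1/2},
\end{equation}
whatever the vector $v$.

We choose the parameters inductively, starting from $N_1=1$ and $n_0=0$. Suppose
that $N_1,\ldots,N_k$ and $\pi_1,\ldots,\pi_{k-1}$ are fixed. For each of the
finitely many values of the positions, $x^{(k)}$ has level $k$, and $P^{\pm1}$ is
an instance of (\ref{model}) with $\beta=\pm\frac12\mathbf 1_{J_k'}\in B_0$.
Applying Lemma~\ref{lem:force} to both signs and all positions, we obtain
$n_k>n_{k-1}$ and $\pi_k$ such that $E_k=E_{n_k,k}(2^{-k})$ has probability at
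most $2^{-k}$ for the array $x^{(k)}$. Then choose $N_{k+1}$ so large that, with
$\nu=n_k+2q+1$, the bounds (\ref{tv}) for $A_{k+1}$ and $A_{k+1}'$ add up to at
most $2^{-k}$.

Condition on the processes $\xi,\zeta,z,e$, on their starred copies, and on the
positions at levels at most $k$. The event $E_k$ is then determined by the
covariates at $n_k+q$ unstarred and $q+1$ starred times. The groups of columns
$A_1,A_1',A_2,\ldots$ are conditionally independent. Their laws under $x^{(k)}$
and $x^{(\infty)}$ agree up to level $k$. At level $l>k$ they differ by at most
$2^{-(l-1)}$ in total variation, since $n_k\le n_{l-1}$. Hence, for
$x^{(\infty)}$ with random positions,
\[
\Pr(E_k)\le2^{-k}+\sum_{l>k}2^{-(l-1)}=3\cdot2^{-k}.
\]
These bounds are summable. By Fubini's theorem, we can fix values of all the
positions for which $\Pr(E_k)\to0$.

With these positions $x^{(\infty)}$ is a design, and by (\ref{telescope}) the
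response follows (\ref{model}) with $\beta=\sum_k2^{-k}\mathbf 1_{J_k}$.
Predicting zero has error $\E(\xi/2)^2=1/4$. Finally, (\ref{cost}) gives
$\MSPE_{n_k}\ge(1-2^{-k})^2(\frac12-\Delta_k)$, where $\E\Delta_k=\Pr(E_k)\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:weighted}]
Put $\Omega_0=\Omega(\Theta^\circ)$. Since $\E\hat s_l\le(\E H_{0l}^2)^{1/2}$ and
$\sum_jw_j|\beta_j|<\infty$, we have $\Omega_0=O_p(1)$. Let $\bar\Theta$ be
$\Theta^\circ$ with the covariates beyond $r_n$ removed. By the triangle
inequality,
\[
\|H'(\bar\Theta-\Theta^\circ)\|_n^2\le\Omega_0^2/w_{r_n}^2\le\lambda_n\Omega_0^2.
\]
If coordinate $l$ is a covariate, then $\langle e,H_{\cdot l}\rangle_n$ is
$N(0,\sigma^2\hat s_l^2/n)$ given the design. If it is a lagged response, then
$\langle e,H_{\cdot l}\rangle_n$ is an average of martingale differences and has
variance $O(1/n)$. So, with probability tending to one,
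$|\langle e,H_{\cdot l}\rangle_n|\le\lambda_n(1+\hat s_l)/2$ for all the
$(q+1)r_n+p+q$ coordinates in use. Let $u=\hat\Theta_n-\Theta^\circ$. On this
event, comparing (\ref{wlasso}) at $\hat\Theta_n$ and at $\bar\Theta$ gives
\begin{align*}
\|H'u\|_n^2+2\lambda_n\Omega(\hat\Theta_n)
&\le\lambda_n\Omega_0^2+2\lambda_n\Omega_0
 +2\langle e,H'(\hat\Theta_n-\bar\Theta)\rangle_n\\
&\le\lambda_n\{\Omega_0^2+3\Omega_0+\Omega(\hat\Theta_n)\}.
\end{align*}
Therefore $\|H'u\|_n=o_p(1)$ and $\Omega(u)=O_p(1)$.

Fix an integer $m$ and write $u=u^{(1)}+u^{(2)}$, where $u^{(2)}$ holds the
coordinates belonging to covariates beyond $m$. Both the empirical and the
population $L^2$ norms of $H'u^{(2)}$ are at most $\Omega(u)/w_m$. The vector
$u^{(1)}$ has a fixed finite number of coordinates, and
$\|u^{(1)}\|_1\le\Omega(u)$. By the ergodic theorem, the empirical and population
norms of $H'u^{(1)}$ therefore differ by $o_p(1)$. It follows that
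\[
\MSPE_n^{1/2}\le\|H'u\|_n+2\Omega(u)/w_m+o_p(1).
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:char}]
Recall that a closed bounded set $C\subset l_1$ is compact if and only if
$\sup_{b\in C}\|b_{>r}\|_1\to0$ as $r\to\infty$.

Suppose that (iii) holds, so that $B\subset\bigcup_mC_m$ with the $C_m$ compact
and increasing. Choose $j_1<j_2<\cdots$ with $\|b_{>j_m}\|_1\le2^{-m}$ on $C_m$,
and put $w_j=1+\#\{m:j_m<j\}$. Then
$\sum_jw_j|\beta_j|=\|\beta\|_1+\sum_m\|\beta_{>j_m}\|_1<\infty$ for every
$\beta\in B$, which is (iv). By Theorem~\ref{thm:weighted}, (iv) implies both (i)
and (ii).

It remains to show that (i) and (ii) are false when (iii) is false. Suppose that
a rule as in (i) or (ii) exists, with dimensions $r_n$, and work in Case A or
Case L respectively. We use the following theorem of Kechris and Saint Raymond
\cite[Section 21.F]{kechris}: an analytic subset of a Polish space is either
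contained in a countable union of compact sets, or contains a set that is closed
in the space and homeomorphic to $\N^{\N}$. Let $F\subset B$ be such a closed
subset of $l_1$.

\medskip\noindent\emph{Step 1: mass escapes near every point of $F$.}
Let $D$ be a closed ball of positive radius with centre in $F$. No point of
$\N^\N$ has a compact neighbourhood, so $F\cap D$ is not compact. Hence there are
$\delta>0$ and $b^{(i)}\in F\cap D$ with $\|b^{(i)}_{>i}\|_1\ge\delta$ for all $i$.
A subsequence converges in every coordinate to some $u$, and $u\in D$ by Fatou's
lemma. We call $(u,\delta)$ an \emph{escape pair} of $D$; we may always decrease
$\delta$. Taking $b$ far along the subsequence, and then $r'$ large, gives the
following property:
\begin{equation}\label{escape}
\begin{gathered}
\text{if }\Big\|V-\sum_{j\le r}u_jx_j\Big\|_*<\delta,
\text{ then there are $b\in F\cap D$ and $r'>r$ with}\\
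\Big\|V-\sum_{j\le r}b_jx_j\Big\|_*<\sum_{r<j\le r'}|b_j|.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: the start of the induction.}
We define the covariates in consecutive finite groups, all with $\|x_j\|_*\le1$.
Throughout, $r$ denotes the number defined so far. We also construct closed balls
$D_k$ with centres in $F$ and radii at most $2^{-k}$, and escape pairs
$(u^k,\delta_k)$ of $D_k$ with $\delta_k\le2^{-k}$, such that
\begin{equation}\label{inv}
\Big\|c\xi-\sum_{j\le r}u_j^kx_j\Big\|_*+\|u^k_{>r}\|_1<\delta_k.
\end{equation}
By the triangle inequality, (\ref{inv}) remains true when further covariates are
appended.

Take any $D_0$ and an escape pair as above, and put $c=\delta_0/2$. Choose $r$
with $\|u^0_{>r}\|_1<\delta_0/2$ and set $x_1=\cdots=x_r=0$. Then (\ref{inv})
holds for $k=0$. Moreover, at every later stage,
\begin{equation}\label{reserve}
\Big\|ch_i-\sum_{j\le r}u_j^0x_j\Big\|_*<\delta_0\qquad\text{for all }i.
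\end{equation}

\medskip\noindent\emph{Step 3: round $k\ge1$.}
First we add a proxy. By (\ref{inv}) for $k-1$, we can apply (\ref{escape}) to
$D_{k-1}$ with $V=c\xi$. This gives $b\in F\cap D_{k-1}$ and $r'>r$. Put
$\omega_j=\sign(b_j)$. Let $D_k$ be a closed ball with centre $b$ and positive
radius at most $2^{-k}$, so small that
\begin{equation}\label{open}
\Big\|c\xi-\sum_{j\le r}u_jx_j\Big\|_*<\sum_{r<j\le r'}\omega_ju_j
\qquad\text{for all }u\in D_k.
\end{equation}
Take an escape pair $(u^k,\delta_k)$ of $D_k$ with $\delta_k\le2^{-k}$. Choose
$s_k$ so small that $cs_k<\delta_k/2$ and that (\ref{open}) at $u=u^k$ remains
true with $g_k$ in place of $\xi$. Define
\[
x_j=\omega_j\,\frac{cg_k-\sum_{l\le r}u_l^kx_l}{\sum_{r<l\le r'}\omega_lu_l^k},
\qquad r<j\le r'.
\]
Then $\|x_j\|_*\le1$ and $\sum_{j\le r'}u_j^kx_j=cg_k$. Append zero covariates
until $\|u^k_{>r}\|_1<\delta_k/2$. Now (\ref{inv}) holds for $k$.

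Next we add a decoy. By (\ref{reserve}), we can apply (\ref{escape}) to $D_0$
with $V=ch_k$. This gives a vector $a^k\in F$ and a new $r'>r$. Define
\[
x_j=\sign(a_j^k)\,\frac{ch_k-\sum_{l\le r}a_l^kx_l}{\sum_{r<l\le r'}|a_l^k|},
\qquad r<j\le r'.
\]
Then $\|x_j\|_*\le1$ and $\sum_{j\le r'}a_j^kx_j=ch_k$.

Finally we choose a sample size. Setting all remaining covariates to zero gives
an array of level $k$. Under $P^{+1}$ it satisfies $y_t=x_t'a^k+e_t$ with
$a^k\in B$, so the rule is consistent there. Lemma~\ref{lem:force} gives
$n_k\ge k$ and $\pi_k$ such that
\begin{equation}\label{fooled}
\Pr(E_{n_k,k}(c2^{-k})\mid z_{1k}=1)\le c2^{-k}.
\end{equation}
Append zero covariates until $r\ge r_{n_k}$. Later rounds do not change anything
that $\hat f_{n_k}$ uses, so (\ref{fooled}) also holds for the final array.

\medskip\noindent\emph{Step 4: the limit.}
The centre of $D_k$ lies in $F\cap D_{k-1}$, so the centres form a Cauchy
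sequence. As $F$ is closed, they converge to some $\beta\in F\subset B$, and
$\|u^k-\beta\|_1\to0$. By (\ref{inv}), the final array satisfies
\[
\|c\xi-x'\beta\|_{L^2}\le\delta_k+\|u^k-\beta\|_1\to0.
\]
Thus $y_t=x_t'\beta+e_t$. By (\ref{cost}) and (\ref{fooled}),
$\Pr(\MSPE_{n_k}\ge c^2\mid z_{1k}=1)\to1$. The conditioning event has
probability $1/2$, which contradicts consistency at $\beta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:escape}]
Write $f^\circ(H)=H'\Theta^\circ$ and
$\mathcal L(f)=\E(f(H_0)-f^\circ(H_0))^2$. Rational vectors of finite support are
dense in $l_1$, so $\inf_i\mathcal L(f_i)=0$. For any fixed square integrable
$f$, the ergodic theorem gives
\begin{equation}\label{erg}
R_n(f)\to\sigma^2+\mathcal L(f)\quad\text{almost surely}.
\end{equation}
Let $d_t=d(H_t)$ for a fixed measurable function $d$. Then $d_t$ is determined by
the design and the earlier innovations, so
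$\exp\{\sigma^{-2}\sum_{t=1}^n(d_te_t-d_t^2/2)\}$ has mean one. By Markov's
inequality,
\begin{equation}\label{mart}
\Pr\big(2\langle e,d\rangle_n-\|d\|_n^2>n^{-1/2}\big)
\le\exp\{-\sqrt n/(2\sigma^2)\}.
\end{equation}
This bound still tends to zero after a union bound over $n$ functions.

(i) Applying (\ref{mart}) to $d=f_l-f^\circ$ for $l\le n$ shows that
$\min_{l\le n}R_n(f_l)\ge\|e\|_n^2-n^{-1/2}$ with probability tending to one.
Together with (\ref{erg}), this gives $\min_{l\le n}R_n(f_l)\to\sigma^2$ in
probability. Fix $i_0$ with $\mathcal L(f_{i_0})<\eta/2$. With probability tending
to one, $f_{i_0}$ meets the selection criterion, while none of the finitely many
$f_i$ with $i<i_0$ and $\mathcal L(f_i)>\eta$ does. On this event
$\MSPE_n\le\eta$.

(ii) Call $(i,k)$ \emph{valid} if $f^\circ(H_0)\in I_{ik}(H_0)$ almost surely. For
a bounded design, $|H'(b-\Theta^\circ)|\le\|b-\Theta^\circ\|_1M(H)$. So for each
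$k$ there is a smallest $i_k$ for which $(i_k,k)$ is valid.

Let $(i,k)$ be valid and put $d=f_l-C_{ik}f_l$. Projection onto an interval that
contains $f^\circ$ satisfies $(f_l-f^\circ)^2\ge(C_{ik}f_l-f^\circ)^2+d^2$. Hence
\[
R_n(C_{ik}f_l)-R_n(f_l)\le2\langle e,d\rangle_n-\|d\|_n^2,
\]
and by (\ref{mart}) the pair is accepted with probability tending to one.

Let $(i,k)$ be invalid, so that
$\rho=\E\,\mathrm{dist}(f^\circ(H_0),I_{ik}(H_0))^2>0$. Fix $l$ with
$\mathcal L(f_l)<\rho$. Since $\mathcal L(C_{ik}f_l)\ge\rho$, (\ref{erg}) shows
that the pair is rejected with probability tending to one.

Thus, for each fixed $k$, we have $\hat\imath_j=i_j$ for all $j\le k$ with
probability tending to one. On this event, the projection $C_{\hat\imath_k,k}$
returns a value within $2^{1-k}M(H^*)$ of $f^\circ(H^*)$, whatever its input. The
remaining $k-1$ projections are onto intervals that contain $f^\circ(H^*)$, so
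they cannot increase this distance. Therefore $\MSPE_n\le4^{1-k}\E M(H_0)^2$. The
expectation is finite and $k$ is arbitrary, which proves consistency.
\end{proof}

\end{document}
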